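\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Asymptotically optimal block companion forms for the two-parameter matrix polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} A companion form is a division-free formula that linearizes every $n\times n$ two-parameter matrix polynomial of degree at most $d$. The smallest ones known have order $(2d-1)n$. For $d\ge 2$ we construct companion forms of order at most $\sqrt2\,dn+O(n+d)$. They are block companion forms, the two-parameter analogue of block minimal bases pencils, and we prove that the constant $\sqrt2$ is optimal in this class. For $d=2$ we determine the least order among all companion forms. It is $\lceil 5n/2\rceil$, whereas the standard linearization has order $3n$.\\

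\noindent\textbf{Key words:} two-parameter matrix polynomial, linearization, companion form, uniform determinantal representation, two-parameter eigenvalue problem\\

\noindent\textbf{AMS classification:} 65F15, 15A18, 15A22, 15A54

\section{Introduction}

Let
\begin{equation}\label{eq:Q}
Q(\lam,\mu)=\sum_{i+j\le d}\lam^i\mu^jA_{ij},\qquad A_{ij}\in\C^{n\times n},\quad d\ge2,
\end{equation}
be a two-parameter matrix polynomial. A point $(\lam,\mu)\in\C^2$ is an eigenvalue of $Q$, with eigenvector $x\neq0$, when $Q(\lam,\mu)x=0$. Eigenvalue problems for $Q$ are usually solved by passing to a linearization, a pencil $L=A+\lam B+\mu C$ of larger order $N$ with the same spectral data. In one parameter the Frobenius companion form does this by a single formula, valid for all coefficients, with $N=dn$. We ask how large such a formula has to be in two parameters. The order matters because a system of two equations leads to generalized eigenvalue problems of order $N_1N_2$.

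For quadratic polynomials, Muhi\v{c} and Plestenjak \cite{MP} gave a linearization of order $3n$; see also \cite{HMP}. Adhikari \cite{Adh} adapted the ansatz spaces of Mackey et al.\ \cite{MMMM} to this setting and found a large family of linearizations of the same order. He also showed that those with ansatz vector a multiple of the first unit vector give singular two-parameter eigenvalue problems. A version for Newton bases, again of order $3n$, is in \cite{BB}.

For general $d$, the order $\frac12d(d+1)n$ of \cite{MP} was lowered to about $\frac14d^2n$ by Plestenjak and Hochstenbach \cite{PH}, and then to $(2d-1)n$ by Boralevi et al.\ \cite[Sections 5 and 7]{BDDHP}. To our knowledge this is the best order in the literature. Smaller pencils can be found if one first solves polynomial equations that depend on the coefficients, as Plestenjak \cite{Ple} does for $n=1$. Such procedures are not considered here.

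All the formulas just listed treat each $A_{ij}$ as an indivisible block. By mixing different rows of $Q$ we obtain smaller ones. The results are as follows; the terms are made precise in Definition \ref{def:cf}.
\begin{enumerate}
\item For all $n\ge1$ and $d\ge2$ there is a block companion form of order at most $(\sqrt2\,d+2)n+4d+6$. It is built from integer linear combinations of the entries of the $A_{ij}$, and the eigenvectors of $Q$ are subvectors of its eigenvectors (Theorem \ref{thm:upper}).
\item Every block companion form has order greater than $(\sqrt2\,d-1)n$ (Theorem \ref{thm:lower}). This class contains the standard linearization of \cite{Adh} and the above formulas of \cite{MP,PH,BDDHP}.
\item For $d=2$ the least order of a companion form, block or not, is exactly $\lceil5n/2\rceil$ (Theorem \ref{thm:quad}).
\end{enumerate}
For $d\ge3$ we do not prove that the second statement extends to all companion forms.

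\section{Companion forms for two-parameter matrix polynomial}

Write $\cR=\C[\lam,\mu]$, and let $\cR_k$ be the space of polynomials of degree at most $k$. Thus the polynomials (\ref{eq:Q}) form the space $\cR_d^{n\times n}$, and a pencil is a matrix over $\cR_1$. A product of vector spaces means the $\C$-span of all products. A square matrix over $\cR$ is unimodular if its determinant is a nonzero constant.

\begin{definition}{\rm(cf.\ \cite{MP,PH})}
An $N\times N$ pencil $L$ is a linearization of $Q\in\cR^{n\times n}$ if $PLW=\diag(Q,I_{N-n})$ for some unimodular $P$ and $W$.
\end{definition}

\begin{definition}\label{def:cf}
A companion form of order $N$ is a map $Q\mapsto L_Q$ from $\cR_d^{n\times n}$ to $\cR_1^{N\times N}$, polynomial in the entries of the $A_{ij}$, such that $L_Q$ is a linearization of $Q$ for every $Q$, singular ones included. It is affine if this map has degree one. It is a block companion form if, up to fixed nonsingular constant factors,
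\begin{equation}\label{eq:block}
L_Q=\mat{M_Q&K_1\\K_2&0},
\end{equation}
where $M_Q$ is $\alpha\times\beta$ with $\alpha,\beta\ge n$, and the pencils $K_1$ and $K_2$, of sizes $\alpha\times(\alpha-n)$ and $(\beta-n)\times\beta$, do not depend on $Q$. In that case $N=\alpha+\beta-n$.
\end{definition}

Affine dependence is called uniform in \cite{BDDHP}. The shape (\ref{eq:block}) is that of the block minimal bases pencils of Dopico et al.\ \cite{DLPV}; see also \cite{RVV}. The standard linearization of \cite{Adh} has $\alpha=n$ and $\beta=3n$, and the form of \cite{BDDHP} has $\alpha=\beta=dn$.

Our pencils $K_1$ come from the following vector analogue of the spaces ``connected to $1$'' of \cite{BDDHP}.

\begin{definition}
A chain of length $\alpha$ in $\cR^n$ is a list $w_1,\dots,w_\alpha$ such that $w_1,\dots,w_n$ is an $\cR$-basis of $\cR^n$ and $w_j\in\cR_1w_1+\dots+\cR_1w_{j-1}$ for $j>n$.
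\end{definition}

Our pencils $K_2$ come from the recurrence
\begin{equation}\label{eq:h}
h_{-1}=0,\qquad h_0=1,\qquad h_k=\lam h_{k-1}-\mu h_{k-2}\quad(k\ge1).
\end{equation}
Given an integer $b\ge2$ and a chain with $\C$-span $\cW$, put
\begin{equation}\label{eq:G}
\Lambda=\mat{h_0&\cdots&h_{b-2}}^T,\qquad \cG=\sum_{i=0}^{b-2}h_i\,\cR_1\cW .
\end{equation}
The next lemma adapts \cite[Theorem 3.3]{DLPV} and \cite[Proposition 5.2]{BDDHP}.

\begin{lemma}\label{lem:chain}
If a chain of length $\alpha$ satisfies $\cG\supseteq\cR_d^n$, then there is an affine block companion form of order $\alpha+(b-2)n$. At each point of $\C^2$, taking the first $n$ entries maps the null space of $L_Q$ isomorphically onto that of $Q$.
\end{lemma}

\pf Let $U=\mat{w_1&\cdots&w_\alpha}$, $V=\Lambda\otimes I_n$ and $\beta=(b-1)n$. The relations defining $w_{n+1},\dots,w_\alpha$ are the columns of a pencil $K_1$ with $UK_1=0$. Its last $\alpha-n$ rows form a unit triangular matrix $T_1$. Likewise (\ref{eq:h}) gives a pencil $K_2$ with $K_2V=0$, whose last $\beta-n$ columns form a unit triangular matrix $T_2$.

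Let $P_1$ be $I_\alpha$ with its first $n$ rows replaced by $U$, and let $W_1$ be $I_\beta$ with its first $n$ columns replaced by $V$. Both are unimodular, and for every $\alpha\times\beta$ pencil $M$,
\[
\mat{P_1&0\\0&I}\mat{M&K_1\\K_2&0}\mat{W_1&0\\0&I}=\mat{UMV&*&0\\ *&*&T_1\\0&T_2&0}.
\]
The unimodular blocks $T_1,T_2$ eliminate the starred blocks, so the pencil is a linearization of $UMV$. The $k$th column of $UMV$ is $\sum_{i,j}m_{j,in+k}h_iw_j$, and different columns involve different entries of $M$. Hence $M\mapsto UMV$ attains every matrix with columns in $\cG$. We can therefore choose $M_Q$ linear in $Q$ with $UM_QV=Q$.

Now fix a point of $\C^2$ and a null vector of $L_Q$, with blocks $w'$ and $w''$. From $K_2w'=0$ we get $w'=\Lambda\otimes x$, where $x$ consists of the first $n$ entries. Then $Qx=-UK_1w''=0$. If $x=0$, then $K_1w''=0$ and so $w''=0$. The map is thus injective, and the two null spaces have equal dimensions. \epf

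\begin{example}\label{ex:quad}\rm
Let $d=b=2$, so that $\cG=\cR_1\cW$. For two unit vectors $e,e'$ take
\[
e,\quad e',\quad \lam e,\quad \mu e+\lam e',\quad \mu e'.
\]
The third and fifth vectors put $\lam^2e,\lam\mu e,\lam\mu e',\mu^2e'$ in $\cG$, and the fourth then supplies $\mu^2e$ and $\lam^2e'$. Group the unit vectors of $\C^n$ in pairs, and use $e,\lam e,\mu e$ for the one left over if $n$ is odd. Listing the unit vectors first, we get a chain, and hence a companion form of order $\lceil5n/2\rceil$.

For even $n$, let $A_{ij}'$ and $A_{ij}''$ be the upper and lower halves of $A_{ij}$, and let $I=I_{n/2}$. The form is
\[
L_Q=\mat{
A_{00}'+\lam A_{10}'+\mu A_{01}'&\lam I&\mu I&0\\
A_{00}''+\lam A_{10}''+\mu A_{01}''&0&\lam I&\mu I\\
\lam A_{20}'+\mu(A_{11}'-A_{20}'')&-I&0&0\\
\lam A_{20}''+\mu A_{02}'&0&-I&0\\
\lam(A_{11}''-A_{02}')+\mu A_{02}''&0&0&-I}.
\]
\end{example}

\subsection{Construction of companion forms}

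To treat higher degrees we regard a pair of polynomials in $\lam,\mu$ as one polynomial in two new variables. Put
\[
\lam=s+t,\qquad \mu=st,\qquad \cS=\C[s,t].
\]
Then $\cS$ is a free $\cR$-module with basis $1,s$, and $s^2=\lam s-\mu$. This is the double cover of the plane that underlies the rank two bundles of Schwarzenberger \cite{Sch}.

For $n=2\nu$ we identify $\cR^n$ with $\cS^\nu$, by sending each consecutive pair of entries $(f,g)$ to $f+gs$. Let $e_0,\dots,e_{\nu-1}$ be the unit vectors of $\cS^\nu$. An element of $\cR_d$ has degree at most $d$ in each of $s$ and $t$, so
\begin{equation}\label{eq:box}
\cR_d^n\subseteq\mathrm{span}\{s^it^ke_j:\ 0\le i\le d+1,\ 0\le k\le d,\ 0\le j<\nu\}.
\end{equation}

\begin{lemma}\label{lem:st}
Let $f_0,\dots,f_{\nu-1}$ be an $\cS$-basis of $\cS^\nu$. Consider a list that begins with $f_0,sf_0,\dots,f_{\nu-1},sf_{\nu-1}$, and in which every later member is $sw$ or $tw$ for some $w$ in the $\C$-span of the preceding members. Then the list is a chain in $\cR^{2\nu}$, and
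\[
s^k\cW+t^k\cW\subseteq\cG\qquad\mbox{for }0\le k<b.
\]
\end{lemma}

\pf The first $2\nu$ members form an $\cR$-basis. We claim that the span $\cW'$ of any initial segment containing them satisfies $s\cW'+t\cW'\subseteq\cR_1\cW'$. As $tw=\lam w-sw$, it is enough to check multiplication by $s$. This follows by induction from
\[
s(sw)=\lam(sw)-\mu w,\qquad s(tw)=\mu w.
\]
The claim shows that the list is a chain.

By (\ref{eq:h}) we have $h_k=\sum_{i=0}^ks^it^{k-i}$. So for $w\in\cW$,
\[
t^kw=h_kw-h_{k-1}(sw),\qquad s^kw=h_kw-h_{k-1}(tw).
\]
For $k<b$ the last terms lie in $\cG$ by the claim. So does $h_kw$, where for $k=b-1$ we use (\ref{eq:h}) once more. \epf

\begin{example}\rm
Take $b=d+1$ and the vectors $s^ie_j$ with $0\le i\le d+1$ and $0\le j<\nu$. Lemma \ref{lem:st} and (\ref{eq:box}) give $\cG\supseteq\cR_d^n$. For even $n$ we obtain a companion form of order
\[
(d+2)\nu+(d-1)n=\tfrac32\,dn .
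\]
This is below $(2d-1)n$ for every $d\ge3$, already when $n=2$.
\end{example}

In terms of exponents, Lemma \ref{lem:st} says that each member of the chain accounts for a horizontal and a vertical bar of length $b$. We have to cover $\nu$ squares of side about $d$ by such bars. If each member brought $b$ new dimensions, the order would be about $\nu d^2/b+2\nu b$, which is least for $b=d/\sqrt2$. Bars of this length do not tile a single square, so we let them link different squares.

\begin{theorem}\label{thm:upper}
For all $n\ge1$ and $d\ge2$ there is an affine block companion form of order
\[
N\le(\sqrt2\,d+2)\,n+4d+6 .
\]
The coefficients of $K_1$ and $K_2$ are integers, and those of $M_Q$ are integer linear combinations of the entries of the $A_{ij}$. The eigenvectors of $Q$ are obtained by taking the first $n$ entries of the eigenvectors of $L_Q$.
\end{theorem}

\pf Suppose first that $n=2\nu$. Put
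\[
\delta=d+2,\qquad b=\lceil\delta/\sqrt2\,\rceil,\qquad p=\delta-b,\qquad Y=\nu p .
\]
Since $\delta\ge4$, we have $b\ge3$ and $p\ge1$. For integers $y$ define
\[
\eps_y=\begin{cases}t^ke_j&\mbox{if }y=jp+k,\ 0\le j<\nu,\ 0\le k<p,\\0&\mbox{if }y<0\mbox{ or }y\ge Y,\end{cases}
\]
and
\[
\eta_y=t\eps_{y-1}-\eps_y,\qquad g_y=\eps_y-s^p\eps_{y-b}.
\]
With the convention $e_{-1}=e_\nu=0$ we have $\eta_{jp}=t^pe_{j-1}-e_j$ for $0\le j\le\nu$, and all other $\eta_y$ vanish. The definitions give
\begin{equation}\label{eq:step}
t\,g_{y-1}=g_y+\eta_y-s^p\eta_{y-b}.
\end{equation}

\emph{The chain.} Let $f_j=g_{jp}$ for $0\le j<\nu$. These vectors form an $\cS$-basis, because $f_j-e_j$ involves only $e_0,\dots,e_{j-1}$. Start the list with the $f_j$ and $sf_j$. We extend it by the steps allowed in Lemma \ref{lem:st}, in stages $y=0,1,\dots,Y+b$, so that after stage $y$ its span contains
\begin{equation}\label{eq:inv}
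g_y,\qquad s^i\eta_y\ \ (0\le i\le p),\qquad\mbox{and, if $b$ divides $y$,}\qquad s^i\eps_y\ \ (0\le i\le p).
\end{equation}
For $y<0$ these vectors are zero. Stage $y$ has three parts.

\begin{enumerate}
\item[(a)] If $y\ge1$, append $tg_{y-1}$. As $s^p\eta_{y-b}$ is already in the span, (\ref{eq:step}) shows that $g_y+\eta_y$ is in the span. This also holds for $y=0$, where the sum is zero.

\item[(b)] If $\eta_y=0$, or if $y=jp<Y$ so that $g_y=f_j$, it follows that both $g_y$ and $\eta_y$ are in the span. The only other case is $y=Y$. There let $y_0$ be the largest multiple of $b$ smaller than $Y$, so that $\eps_{y_0}$ is in the span. Append in turn $t\eps_{z-1}=\eps_z+\eta_z$ for $z=y_0+1,\dots,Y$. For $z<Y$ this puts $\eps_z$ in the span, which permits the next step. The last vector appended is $\eta_Y$. So $g_Y$ and $\eta_Y$ are in the span, at a cost of at most $b$ members.

\item[(c)] If $\eta_y\ne0$, append $s\eta_y,\dots,s^p\eta_y$. If $b$ divides $y$ and $y<Y$, then $\eps_y=g_y+s^p\eps_{y-b}$ is in the span, and we append $s\eps_y,\dots,s^p\eps_y$.
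\end{enumerate}
This establishes (\ref{eq:inv}). For $0\le j<\nu$, part (a) of stage $(j+1)p+b$ appended the vector
\[
c_j=t\eps_{(j+1)p+b-1}-s^pt^pe_j .
\]
We finish the list by appending $sc_j,\dots,s^{b-1}c_j$ for each $j$.

\emph{The order.} Counting the initial members, parts (a), (b), (c) and the final members, the length of the chain satisfies
\begin{align*}
\alpha&\le2\nu+(Y+b)+b+(\nu+1)p+\Big(\frac Yb+1\Big)p+\nu(b-1)\\
&=\nu\Big(1+\frac{\delta^2}{b}\Big)+2\delta .
\end{align*}
Moreover
\[
2b+\frac{\delta^2}b=2\sqrt2\,\delta+\frac2b\Big(b-\frac{\delta}{\sqrt2}\Big)^2\le2\sqrt2\,\delta+\frac23 .
\]
Therefore
\begin{equation}\label{eq:even}
\alpha+(b-2)n\le\nu\Big(2b+\frac{\delta^2}b-3\Big)+2\delta\le(\sqrt2\,d+2)n+2d+4 .
\end{equation}

\emph{The inclusion $\cG\supseteq\cR_d^n$.} Write $\equiv$ for congruence modulo $\cG$. By (\ref{eq:box}) it suffices to show that
\[
s^it^ke_j\equiv0\qquad(0\le i,k<\delta,\ 0\le j<\nu).
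\]
We use induction on $i$, and apply Lemma \ref{lem:st} to the vectors in $\cW$ found above.

Let $i<p$. Since $s^i\eta_{jp}\in\cW$, we have
\[
s^it^{k+p}e_{j-1}\equiv s^it^ke_j\qquad(0\le k<b,\ 1\le j\le\nu).
\]
Hence for $0\le k<\delta$ the class of $s^it^ke_j$ depends only on its index $y=jp+k$, and it is zero if $y\ge Y$. If $y<Y$, write $y=y_0+k'$ with $y_0$ a multiple of $b$ and $0\le k'<b$. The monomial $s^it^{k'}\eps_{y_0}$ has index $y$ and degree less than $\delta$ in $t$. It lies in $\cG$ because $s^i\eps_{y_0}\in\cW$. So all these classes are zero.

Now let $i=i'+p$ with $0\le i'<b$. If $k<p$, then $t^ke_j=\eps_y$ for $y=jp+k$. From $g_{y+b}\in\cW$ we get $s^{i'}g_{y+b}\equiv0$, that is,
\[
s^it^ke_j\equiv s^{i'}\eps_{y+b}.
\]
If $k=k'+p$ with $0\le k'<b$, then $s^{i'}c_j\in\cW$ gives $s^{i'}t^{k'}c_j\equiv0$, that is,
\[
s^it^ke_j\equiv s^{i'}t^{k'+1}\eps_{(j+1)p+b-1}.
\]
In both cases the right side is zero, or a monomial of degree $i'<i$ in $s$ and at most $b+p-1=\delta-1$ in $t$. It lies in $\cG$ by induction. Lemma \ref{lem:chain} now gives a companion form of order at most (\ref{eq:even}).

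\emph{Odd $n$.} Build the chain in $\cR^{n+1}$. Its first member $f_0=e_0$ is the first unit vector. Delete this member, and delete the first entry of all the others. The result is a chain in $\cR^n$ with $\cG\supseteq\cR_d^n$. The order is at most $(\sqrt2\,d+2)(n+1)+2d+4$, which is within the stated bound.

Finally, every linear combination used here, in Lemma \ref{lem:st} and in (\ref{eq:box}) for the monomials of $\cR_d^n$ has integer coefficients. Hence $K_1$, $K_2$ and the map $Q\mapsto M_Q$ can be chosen over the integers. The statement on eigenvectors is part of Lemma \ref{lem:chain}. \epf

\noindent\textbf{Procedure to obtain the companion form:}
\begin{enumerate}
\item Given $n$ and $d$, form the chain in the proof of Theorem \ref{thm:upper}. Record its relations in $K_1$ and the relations (\ref{eq:h}) in $K_2$.
\item Follow the induction in that proof to express each monomial vector of $\cR_d^n$ as $\sum m_{ji}h_iw_j$ with $m_{ji}\in\cR_1$.
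\item Given $Q$, apply these expressions to each column of $Q$ to obtain $M_Q$, and form (\ref{eq:block}).
\end{enumerate}
Only the last step involves the coefficients of $Q$.

\subsection{Lower bounds for the order}

We use the theorem of Frobenius \cite{Fro}: a linear map $\Psi$ of $\C^{n\times n}$ into itself with $\det\Psi(X)=\det X$ for all $X$ has the form $X\mapsto AXB$ or $X\mapsto AX^TB$, with $A$ and $B$ nonsingular.

For a companion form, let $L_0$ be its value at $Q=0$, and let $L'_Q$ be the part of $L_Q$ that is linear in $Q$. The following is a matrix counterpart of \cite[Lemma 2.6]{BDDHP}.

\begin{lemma}\label{lem:first}
For every companion form there are unimodular $P,W$ with $PL_0W=\diag(0_n,I_{N-n})$ such that the first $n$ rows $U$ of $P$ and the first $n$ columns $V$ of $W$ satisfy
\[
\{UL'_QV:\ Q\in\cR_d^{n\times n}\}=\cR_d^{n\times n}.
\]
\end{lemma}

\pf Regard $\det L_Q$ and $\det Q$ as polynomials in $\lam,\mu$ and the entries of the $A_{ij}$. They have the same zeros. The second is irreducible, since an invertible change of variables turns it into $\det A_{00}$. Thus $\det L_Q=\gamma(\det Q)^k$ for a constant $\gamma\ne0$. Taking one $Q$ with nonconstant determinant shows that $k=1$.

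Choose any unimodular $P,W$ with $PL_0W=\diag(0,I)$, and put $\Phi(Q)=UL_Q'V$. Comparing the coefficients of $\tau^n$ in $\det(PL_{\tau Q}W)$, we find that $\det\Phi(Q)$ is a fixed nonzero multiple of $\det Q$. In particular $\Phi(I)$ is unimodular. We are free to multiply $U$ on the left and $V$ on the right by unimodular matrices. So we may assume
\[
\Phi(I)=I,\qquad \det\Phi(Q)=\det Q .
\]

Let $\Psi$ be the $\cR$-linear map of $\cR^{n\times n}$ that agrees with $\Phi$ on constant matrices. Its value $\Psi_z$ at a point $z\in\C^2$ preserves the determinant and the identity. By Frobenius' theorem, $\Psi_z$ is a similarity, possibly composed with transposition.

We show that $\Phi(Q)=\Psi(Q)$ for all $Q$. Let $Z$ be the value at $z$ of $\Phi(Q-Q(z))$. For every constant $X$, the polynomial $Q-Q(z)+X$ takes the value $X$ at $z$. Hence
\[
\det(Z+\Psi_z(X))=\det X=\det\Psi_z(X).
\]
As $\Psi_z$ is surjective, this forces $Z=0$, as required.

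The points where $\Psi_z$ preserves products, and those where it reverses them, form two algebraic sets covering $\C^2$. One of them is $\C^2$. Transposition preserves $\cR_d^{n\times n}$, so after composing $\Phi$ and $\Psi$ with it we may assume that $\Psi$ preserves products.

Let $E_{ij}$ denote the matrix units. The matrix $\Psi(E_{11})$ has rank one and trace one. Since $\cR$ is a unique factorization domain, $\Psi(E_{11})=gf^T$ for some $f,g\in\cR^n$ with $f^Tg=1$. Let $F$ have rows $f^T\Psi(E_{1i})$ and let $G$ have columns $\Psi(E_{j1})g$. The $(i,j)$ entry of $F\Psi(X)G$ is $f^T\Psi(E_{1i}XE_{j1})g=X_{ij}$. So $FG=I$ and $F\Phi(Q)G=Q$. Replacing $U$ by $FU$ and $V$ by $VG$ finishes the proof. \epf

The next proof is a two-sided version of the dimension count in \cite[Theorem 4.5]{BDDHP}.

\begin{theorem}\label{thm:lower}
Every block companion form has order
\[
N\ge\big(\sqrt{2d^2+6d+8}-3\big)\,n>(\sqrt2\,d-1)\,n .
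\]
\end{theorem}

\pf The pencil $L_I$ is unimodular, so over $\C(\lam,\mu)$ the matrix $K_1$ has full column rank and $K_2$ has full row rank. Take $U,V$ from Lemma \ref{lem:first}. Let $U_1$ be the first $\alpha$ columns of $U$ and $V_1$ the first $\beta$ rows of $V$. We have $UL_0=0$ and $L_0V=0$, and only the block $M_Q$ depends on $Q$. Therefore
\begin{equation}\label{eq:three}
U_1K_1=0,\qquad K_2V_1=0,\qquad U_1\cR_1^{\alpha\times\beta}V_1\supseteq\cR_d^{n\times n}.
\end{equation}

After a constant change of basis, $V_1$ consists of a $\beta'\times n$ matrix $V'$ whose rows are independent over $\C$, followed by zero rows. Here $n\le\beta'\le\beta$. The first $\beta'$ columns of $K_2$ have rank at least $\beta'-n$. They therefore contain a $(\beta'-n)\times\beta'$ submatrix $K'$ of full row rank, and $K'V'=0$.

The linear map $X\mapsto U_1XV'$ on $\cR_1^{\alpha\times\beta'}$ has $\cR_d^{n\times n}$ in its image. Its kernel contains all pencils
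\[
K_1Z_1-Z_2K',\qquad Z_1\in\C^{(\alpha-n)\times\beta'},\quad Z_2\in\C^{\alpha\times(\beta'-n)}.
\]
If such a pencil vanishes, then $K_1Z_1V'=0$. This gives $Z_1V'=0$, hence $Z_1=0$, and then $Z_2=0$. Consequently
\[
n^2\binom{d+2}2\le3\alpha\beta'-(\alpha-n)\beta'-\alpha(\beta'-n)=(\alpha+n)(\beta'+n)-n^2 .
\]
Since $(\alpha+n)+(\beta'+n)\le N+3n$, we get
\[
(N+3n)^2\ge4n^2\Big(\binom{d+2}2+1\Big)=(2d^2+6d+8)\,n^2 .
\]
Finally $2d^2+6d+8>(\sqrt2\,d+2)^2$. \epf

\begin{corollary}
The least order of a block companion form is $\sqrt2\,dn+O(n+d)$, with an absolute implied constant.
\end{corollary}

\begin{remark}\rm
Theorem \ref{thm:lower} also holds when every entry of $L_Q$ may depend on $Q$, provided that
\[
L_0=\mat{0&K_1\\K_2&*}
\]
with an $\alpha\times\beta$ zero block and $\alpha+\beta=N+n$. For $n=1$ this is the case of the compression spaces in \cite{BDDHP}. Indeed, $L_0$ has rank $\alpha+\beta-2n$, which forces $K_1$ and $K_2$ to have full rank. Then $U$ and $V$ vanish outside $U_1$ and $V_1$, and (\ref{eq:three}) holds again.
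\end{remark}

For quadratic polynomials no assumption on the shape is needed.

\begin{theorem}\label{thm:quad}
For $d=2$ and every $n\ge1$, the least order of a companion form is $\lceil5n/2\rceil$.
\end{theorem}

\pf Example \ref{ex:quad} attains this order. Conversely, take any companion form, with $P,W,U,V$ as in Lemma \ref{lem:first}. We use only the relations
\begin{equation}\label{eq:sym}
PL_0W=\diag(0_n,I_{N-n}),\qquad U\cR_1^{N\times N}V\supseteq\cR_2^{n\times n},
\end{equation}
which keep their form under transposition.

Put $\deg(f/g)=\deg f-\deg g$, and let the degree of a rational matrix be the largest degree of an entry. The rational functions of degree at most $0$ form a discrete valuation ring $\cO$, with uniformizer $1/\lam$. The Smith forms over $\cO$ read
\[
U=G_1\mat{\diag(\lam^{p_1},\dots,\lam^{p_n})&0}H_1,\qquad
V=H_2\mat{\diag(\lam^{q_1},\dots,\lam^{q_n})\\0}G_2,
\]
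with $G_i,H_i$ invertible over $\cO$ and integers $p_1\le\dots\le p_n$, $q_1\le\dots\le q_n$. Factors invertible over $\cO$ change neither the degree of a vector nor the largest degree of a maximal minor. Thus $\sigma_U=\sum p_i$ and $\sigma_V=\sum q_i$ are the largest degrees of the $n\times n$ minors of $U$ and $V$. In particular both are nonnegative. Also
\begin{equation}\label{eq:deg}
\deg(Vf)\ge q_1+\deg f\qquad(f\in\cR^n).
\end{equation}

The pencil $L_0$ is the product of the last $N-n$ columns of $P^{-1}$ and the last $N-n$ rows of $W^{-1}$. By Jacobi's identity for complementary minors, its minors of order $N-n$ are, up to nonzero constants, all products of a maximal minor of $U$ with one of $V$. Hence
\begin{equation}\label{eq:sum}
\sigma_U+\sigma_V\le N-n .
\end{equation}

Let $\xi^T$ be the first row of $G_1^{-1}$ and $\zeta$ the first column of $G_2^{-1}$. Then $\xi^TUXV\zeta$ has degree at most $p_1+q_1+1$ for every pencil $X$. Both $\xi$ and $\zeta$ have degree $0$, so $\xi^T(\lam^2E_{ij})\zeta$ has degree $2$ for some $i,j$. By (\ref{eq:sym}), $p_1+q_1\ge1$. After transposing if necessary, we may assume $p_1\ge1$.

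If $p_1\ge2$, then (\ref{eq:sum}) gives $N\ge3n$. If $\sigma_V\ge n/2$, it gives $N\ge5n/2$. There remains the case
\[
p_1=1,\qquad q_1\ge0,\qquad \sigma_V<n/2 .
\]
We show that $L_0$ then has a constant null vector. The matrix $V(\lam,0)$ has full column rank. Unimodular column operations over $\C[\lam]$ bring it to column reduced form, in which the sum of the column degrees equals the largest degree of a maximal minor \cite{For}. This sum is at most $\sigma_V$, so at least $n-\sigma_V$ columns are constant. Thus the constant vectors annihilated by $L_0(\lam,0)$ form a space of dimension greater than $n/2$. The same is true for $L_0(0,\mu)$. Both spaces lie in the $n$-dimensional null space of $L_0(0,0)$, so they share a vector $v\ne0$. As $L_0$ is a pencil, $L_0v=0$.

By (\ref{eq:sym}), $v=Vf$ for some nonzero $f\in\cR^n$. By (\ref{eq:deg}), $f$ is constant. Multiplying the inclusion in (\ref{eq:sym}) by $f$ on the right gives $U\cR_1^N\supseteq\cR_2^n$. The kernel of $U$ on $\cR_1^N$ contains the columns of $L_0$, whose $\C$-span has dimension at least $N-n$. Therefore
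\[
6n\le3N-(N-n),
\]
that is, $N\ge5n/2$. \epf

\begin{remark}\rm
For $d=3$ the relations corresponding to (\ref{eq:sym}) do not imply the bound of Theorem \ref{thm:lower}. They hold with $N=3n$ for
\[
L_0=\mat{0&1&-\mu\\-1&0&\lam\\ \mu&-\lam&0}\otimes I_n,\qquad U^T=V=\mat{\lam\\ \mu\\1}\otimes I_n .
\]
So an extension of Theorem \ref{thm:lower} to all companion forms would need a different argument.
\end{remark}

\section{Linearization of two-parameter polynomial eigenvalue problem}

Let $Q_i\in\cR_d^{n_i\times n_i}$ for $i=1,2$. The two-parameter polynomial eigenvalue problem asks for $(\lam,\mu)$ and nonzero $x_1,x_2$ with
\begin{equation}\label{eq:pep}
Q_i(\lam,\mu)x_i=0,\qquad i=1,2.
\end{equation}
As in \cite{Adh}, the problem
\begin{equation}\label{eq:lin}
L_i(\lam,\mu)w_i=(A^{(i)}+\lam B^{(i)}+\mu C^{(i)})w_i=0,\qquad i=1,2,
\end{equation}
is called a linearization of (\ref{eq:pep}) if each $L_i$, of order $N_i$, is a linearization of $Q_i$. It is solved through three operator determinants of order $N_1N_2$, one of which is
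\[
\Delta_0=B^{(1)}\otimes C^{(2)}-C^{(1)}\otimes B^{(2)} .
\]
The problem (\ref{eq:lin}) is called singular when $\Delta_0$ is singular \cite{MP}.

Applying the forms of Section 2 to both equations gives a linearization in which $x_i$ consists of the first $n_i$ entries of $w_i$. For $d=2$ and even $n_i$, the operator determinants have order $\frac{25}4n_1n_2$ instead of $9n_1n_2$, and no pair of companion forms does better. As $d,n_1,n_2$ all tend to infinity, they have order $(2+o(1))d^2n_1n_2$ instead of $(2d-1)^2n_1n_2$.

The lower bounds also show that the singularity observed in \cite{Adh} is not a feature of the ansatz chosen there.

\begin{theorem}
Suppose that $L_1$ is obtained from $Q_1$ by an arbitrary companion form if $d=2$, or by a block companion form if $d\ge3$. Then (\ref{eq:lin}) is singular.
\end{theorem}

\pf We have $2d^2+6d+8>(d+3)^2$ for $d\ge2$. So Theorems \ref{thm:lower} and \ref{thm:quad} give $N_1>dn_1\ge\deg\det L_1$. The part of degree $N_1$ of $\det L_1$ is $\det(\lam B^{(1)}+\mu C^{(1)})$, which therefore vanishes identically.

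Choose $(\lam_0,\mu_0)\ne(0,0)$ with $\det(\lam_0B^{(2)}+\mu_0C^{(2)})=0$, and nonzero vectors $v_i$ with $(\lam_0B^{(i)}+\mu_0C^{(i)})v_i=0$ for $i=1,2$. There are vectors $u_i$ with $B^{(i)}v_i=\mu_0u_i$ and $C^{(i)}v_i=-\lam_0u_i$. It follows that $\Delta_0(v_1\otimes v_2)=0$. \epf

\section{Conclusions}

Mixing the rows of a two-parameter matrix polynomial lowers the order of a companion form from $(2d-1)n$ to $\sqrt2\,dn+O(n+d)$, and the constant $\sqrt2$ cannot be improved by any block companion form. For quadratic polynomials the least order among all companion forms is $\lceil5n/2\rceil$.

Two questions remain. We do not know whether companion forms outside the block class can have a smaller constant. We have also not studied the conditioning of the new forms, whose integer weights may be large when $d$ is large.

\end{document}
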